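\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,noline]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Tight lower bounds for variance reduced proximal methods when smoothness holds only on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear convergence theorems for Prox-SVRG and for the variable metric method VM-mSRGBB are stated for convex components whose gradients are Lipschitz continuous only on the domain of the regularizer. They imply that $O(n+\kappa)$ component gradients halve the expected optimality gap of a sum of $n$ terms with condition number $\kappa$. In this paper, we show that under this assumption no method that queries feasible points has such a guarantee. For $\kappa=n$, every randomized method of this kind needs $\Omega(n\log^*n)$ component gradients, already for box constraints, and we give a proximal method that attains this order. For large $\kappa$, we also show that the best contraction factor obtainable from one full gradient at the starting point and $N$ sampled components is of order $\min\{1,\kappa\ln\kappa/N\}$. Furthermore, one long outer loop of Prox-SVRG with a fixed mini-batch size $b$ and stepsize $\gamma b/(L\ln\kappa)$ has a worst-case factor that tends to $\gamma/4$ as $\kappa\to\infty$. None of these losses occurs for globally smooth components. All the examples are built from a truncated Kullback--Leibler divergence on a half-plane.
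\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is concerned with the composite finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where all the functions are convex and $R$ may take the value $+\infty$. We write $X=\mathrm{dom}(R)$ for the feasible set, $P_*$ for the optimal value and $\Delta(w)=P(w)-P_*$ for the optimality gap. The model covers regularized empirical risk minimization and, when $R$ is an indicator function, constrained estimation.

For large $n$, the usual solvers are variance reduced methods such as SVRG \cite{svrg} and SARAH \cite{sarah}. Xiao and Zhang \cite{xz} extended SVRG to problem \eqref{prob}, obtaining Prox-SVRG. Yu, Liu, Dai and Sun \cite{yu} combined the SARAH estimator with a diagonal Barzilai-Borwein metric, obtaining VM-mSRGBB. According to \cite[Theorems 3 and 4]{yu}, an outer loop with at most $m$ inner steps and a suitable stepsize multiplies the expected gap by $O(\kappa/m)$, where $\kappa$ is the condition number. These theorems and \cite[Theorem 3.1]{xz} imply that $O(n+\kappa)$ component gradients halve the gap.

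Both papers assume that $\nabla f_i$ is Lipschitz continuous \emph{on $X$}. This is natural, because their iterates never leave $X$, and it suffices for the deterministic proximal gradient method, see for example \cite{salzo}. Both papers also bound the variance of the estimator by optimality gaps. The standard source of such bounds is the inequality
\begin{equation}\label{global}
\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D_f(x,y),\qquad D_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y),
\end{equation}
which holds for convex functions that are $L$-smooth \emph{on $\R^d$} \cite[Theorem 2.1.5]{nesterov}. Drori \cite{drori} showed that \eqref{global} can fail for a function that is $L$-smooth only on an open convex set. On the other hand, P\'erez-Aros and Vilches \cite{pv} proved that cocoercivity of the gradient remains valid on such sets. These results leave open whether the difference between the two assumptions affects more than constants. The known lower bounds for finite sums \cite{ab,ws,hannah,han} use globally smooth components, so they cannot decide this.

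In this paper, we show that the difference changes the complexity, and we determine by how much. Under the assumptions of \cite{xz,yu}, we obtain the following results.
\begin{itemize}
\item For $\kappa\ge256$, the best contraction factor obtainable from one full gradient at the starting point and $N$ sampled components is $\Theta(\min\{1,\kappa\ln\kappa/N\})$ (Theorem \ref{thm1}).
\item For $\kappa=n$, halving the expected gap takes $\Theta(n\log^*n)$ component gradients at feasible points (Theorems \ref{thm2} and \ref{thm3}). Here $\log^*x$ is the number of times that $\ln$ must be applied to $x$ to reach a value at most $1$. With globally smooth components, $O(n)$ gradients suffice.
\item For a fixed mini-batch size $b$ and $\kappa\to\infty$, the worst-case factor of a long outer loop of Prox-SVRG crosses $1$ at the stepsize $(4+o(1))b/(L\ln\kappa)$ (Theorem \ref{thm4}).
\end{itemize}
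The first two lower bounds hold for arbitrary randomized methods. Hence the theorems of \cite{xz,yu} cited above do not hold as stated, and no change of estimator, metric or stepsize recovers their guarantees. The proof in \cite{xz} is valid for globally smooth components, such as least squares and logistic losses.

We proceed as follows. Section \ref{sec2} describes the methods under consideration. Section \ref{sec3} gives a sharp substitute for \eqref{global} and proves the lower and upper bounds. Section \ref{sec4} contains concluding remarks.

\section{The methods under consideration}\label{sec2}
Every method is given $n$, $R$, a starting point $w^0\in X$ and the constants in the assumptions below. It may use randomness and unlimited computation, and it returns a point $\hat w\in X$.

An \emph{oracle method} learns about the components through calls. In one call it chooses an index $i$ and a point $w\in X$, depending on all earlier answers, and receives $f_i(w)$ and $\nabla f_i(w)$. Prox-SVRG and VM-mSRGBB are oracle methods for every choice of metrics and sampling probabilities.

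A \emph{one-loop method with budget $N$} first receives $f_i(w^0)$ and $\nabla f_i(w^0)$ for all $i$. It then selects at most $N$ components adaptively, and learns each selected component completely. The first outer loop of Prox-SVRG or VM-mSRGBB is such a method with $N=mb$.

For the upper bounds we use Algorithm \ref{alg}, which is a variable metric outer loop with the SVRG estimator. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^TAx$. Option I is the output rule of the outer loop in \cite{yu}. Option II with $x_1=\tilde w$, $U=\eta I$ and $b=1$ is one outer loop of Prox-SVRG.

\begin{algorithm}
\DontPrintSemicolon
\caption{Loop$(x_1,\tilde w,U,m)$}\label{alg}
\textbf{Input:} first iterate $x_1\in X$, snapshot $\tilde w\in X$, metric $U\succ0$, length $m$, mini-batch size $b$, probabilities $q_1,\ldots,q_n>0$\;
\For{$t=1,\ldots,m$}{
Draw a multiset $I_t$ of $b$ independent indices with probabilities $q_i$\;
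$v_t=\nabla F(\tilde w)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(\tilde w)\big)/(nq_i)$\;
$x_{t+1}=\arg\min_x\{v_t^Tx+\frac12\|x-x_t\|_{U^{-1}}^2+R(x)\}$\;
}
\textbf{Output:} a uniformly random point $w^+$ among $x_2,\ldots,x_{m+1}$ (Option I), or their average $w^+$ (Option II)\;
\end{algorithm}

\section{Complexity analysis}\label{sec3}
We work under the following assumptions.
\begin{ass}\label{a1}
$R$ is convex and lower semicontinuous, and $X$ is closed with nonempty interior.
\end{ass}
\begin{ass}\label{a2}
Each $f_i:\R^d\to\R$ is convex and is differentiable on an open set containing $X$, and $\nabla f_i$ is $L_i$-Lipschitz continuous on $X$.
\end{ass}
We put $L=\max_iL_i/(nq_i)$, which is the constant $L_\Omega$ of \cite{yu}. Then $\nabla F$ is $L$-Lipschitz continuous on $X$.
\begin{ass}\label{a3}
The solution set $\mathcal W_*$ is nonempty, and $\Delta(w)\ge\frac\mu2\mathrm{dist}(w,\mathcal W_*)^2$ for all $w$, where $0<\mu\le L$.
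\end{ass}
The condition number is $\kappa=L/\mu$. In all our lower bounds, $R$ is the indicator function of $X$, every $f_i$ is $\mu$-strongly convex, the constants $L_i$ are equal, and $L$ refers to uniform sampling. The examples therefore also satisfy the assumptions of \cite{xz,yu}.

Let $S_f(x,y)=D_f(x,y)+D_f(y,x)=(\nabla f(x)-\nabla f(y))^T(x-y)$. Our first lemma replaces \eqref{global}. As in \cite{drori}, the proof uses local information along a segment, and the second inequality is due to that paper. The limit $\tau\to\infty$ in the first inequality is the cocoercivity result of \cite{pv}.

\begin{lem}\label{lem1}
Suppose that Assumption \ref{a1} holds and that $f$ satisfies Assumption \ref{a2} with constant $L_f$. Then, for $x,y\in X$ and $\tau>0$,
\begin{align}
\|\nabla f(x)-\nabla f(y)\|^2&\le L_f\big(D_f(x,y)+\tau S_f(x,y)\big)\ln(1+1/\tau),\label{local}\\
S_f(x,y)^2&\le2L_f\|x-y\|^2D_f(x,y).\label{SD}
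\end{align}
\end{lem}
\begin{IEEEproof}
By continuity, we may assume that $x$ and $y$ are distinct interior points. If $z'$ is close to an interior point $z$, then $z-(\nabla f(z)-\nabla f(z'))/L_f$ lies in $X$. The descent lemma for the nonnegative function $D_f(\cdot,z')$, applied between $z$ and this point, gives $\|\nabla f(z)-\nabla f(z')\|^2\le2L_fD_f(z,z')$. Exchanging $z$ and $z'$ and adding, we get $\|\nabla f(z)-\nabla f(z')\|^2\le L_fS_f(z,z')$.

The map $G(s)=\nabla f(x+s(y-x))$ is Lipschitz continuous on $[0,1]$. Put $a(s)=G'(s)^T(y-x)$. The local inequality yields $\|G'(s)\|^2\le L_fa(s)$ almost everywhere. Moreover,
\[
S_f(x,y)=\int_0^1a(s)\,ds,\qquad D_f(x,y)=\int_0^1s\,a(s)\,ds.
\]
By the Cauchy--Schwarz inequality,
\[
\|G(1)-G(0)\|^2\le L_f\Big(\int_0^1\sqrt{a(s)}\,ds\Big)^2\le L_f\int_0^1(s+\tau)a(s)\,ds\int_0^1\frac{ds}{s+\tau},
\]
which is \eqref{local}. Finally, $0\le a\le L_f\|x-y\|^2$. For a given value of $\int a$, the integral $\int sa$ is smallest when $a$ equals its upper bound on an initial interval and vanishes afterwards. This gives \eqref{SD}.
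\end{IEEEproof}

The variance of $v_t$ is controlled by the pseudometric
\[
\sigma(x,y)=\Big(\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{n^2q_i}\Big)^{1/2}.
\]
Summing \eqref{local} over the components, and then letting $\tau\to\infty$, we obtain
\begin{equation}\label{sig}
\sigma(x,y)^2\le L\big(D_F(x,y)+\tau S_F(x,y)\big)\ln(1+1/\tau),\qquad\sigma(x,y)^2\le LS_F(x,y).
\end{equation}
For $w_*\in\mathcal W_*$ we have $-\nabla F(w_*)\in\partial R(w_*)$, and hence
\begin{equation}\label{DP}
D_F(w,w_*)\le\Delta(w).
\end{equation}
Thus $S_F$ and $\sigma$ vanish between any two minimizers, and $\sigma(w):=\sigma(w,w_*)$ does not depend on the choice of $w_*$.

\begin{lem}\label{lem2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Then $\sigma(w)^2\le\Lambda L\Delta(w)$ on $X$, where
\[
\Lambda=\inf_{\tau>0}(1+2\tau\sqrt\kappa)\ln(1+1/\tau).
\]
We have $1\le\Lambda\le2\ln(1+2\sqrt\kappa)$, and $\Lambda\le(\frac12+o(1))\ln\kappa$ as $\kappa\to\infty$.
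\end{lem}
\begin{IEEEproof}
Let $w_*$ be the minimizer nearest to $w$. By \eqref{SD}, \eqref{DP} and Assumption \ref{a3}, $S_F(w,w_*)\le2\sqrt\kappa\Delta(w)$. Now apply \eqref{sig}. The upper bounds on $\Lambda$ follow from the choices $\tau=1/(2\sqrt\kappa)$ and $\tau=1/(\sqrt\kappa\ln\kappa)$. The lower bound follows from $\ln(1+1/\tau)\ge1/(1+\tau)$.
\end{IEEEproof}

All our examples are built from the function
\begin{equation}\label{psi}
\psi_K(\alpha,\beta)=\max_{0\le t\le K}\big\{\beta(1-e^{-t})-(1+\alpha)t\big\},\qquad K\ge1.
\end{equation}

\begin{lem}\label{lem3}
The function $\psi_K$ is convex on $\R^2$. For $\alpha>-1$, the maximizer $T$ in \eqref{psi} is unique, and $\psi_K$ is continuously differentiable with $\nabla\psi_K=(-T,1-e^{-T})$. For $\alpha\ge0$, the following statements hold.
\begin{itemize}
\item[(i)] If $\beta\le1+\alpha$, then $\psi_K$ and $\nabla\psi_K$ vanish.
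\item[(ii)] $\psi_K(\alpha,\beta)\ge\beta(1-e^{-K})-(1+\alpha)K$, with equality if $\beta\ge e^K(1+\alpha)$.
\item[(iii)] Off the lines $\beta=1+\alpha$ and $\beta=e^K(1+\alpha)$, the second derivative of $\psi_K$ in the direction $(h_1,h_2)$ is at most $(|h_1|+|h_2|)^2$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
A maximum of affine functions is convex. The expression in \eqref{psi} has derivative $\beta e^{-t}-(1+\alpha)$ in $t$. For $\alpha>-1$, we therefore have $T=0$ if $\beta\le1+\alpha$, $T=K$ if $\beta\ge e^K(1+\alpha)$, and $T=\ln(\beta/(1+\alpha))$ in between. Danskin's theorem gives the gradient, and (i) and (ii) follow. In the two outer regions $\psi_K$ is affine. In the middle region it is the Kullback--Leibler divergence
\[
(1+\alpha)\ln\frac{1+\alpha}\beta-(1+\alpha)+\beta,
\]
whose second derivative is $(h_1-e^{-T}h_2)^2/(1+\alpha)$.
\end{IEEEproof}

The components below are convex, continuously differentiable on $X$, and twice continuously differentiable off finitely many hyperplanes. A bound on their second derivatives in unit directions is therefore a Lipschitz constant for their gradients on $X$.

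Lemma \ref{lem3} shows that \eqref{local} is sharp. The function $\Psi(p,z)=\psi_K(p,z/K)$ is $(1+K^{-2})$-smooth on the half-plane $p\ge0$. For $x=(0,0)$ and $y=(0,Ke^K)$, it satisfies
\[
\|\nabla\Psi(x)-\nabla\Psi(y)\|^2\ge K^2,\qquad D_\Psi(x,y)=K,\qquad S_\Psi(x,y)=e^K-1.
\]
With $\tau=e^{-K}$, both sides of \eqref{local} are $(1+o(1))K^2$. In particular, \eqref{global} fails on a half-plane with any constant in place of $2$.

Next we record what one call of Algorithm \ref{alg} achieves. Define $V(w)=\Delta(w)+\sigma(w)^2/L$.

\begin{lem}\label{lem4}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $0\prec u^{\min}I\preceq U\preceq u^{\max}I$ with $u^{\max}\le1/(3L)$. Let $w_*$ be the minimizer nearest to $x_1$, and put
\[
\theta=\Big(\frac{u^{\max}L}{2b(1-u^{\max}L)}\Big)^{1/2}\le\frac12.
\]
Then
\begin{equation}\label{loop1}
\frac1m\sum_{t=1}^m\E\big[\Delta(x_{t+1})+D_F(w_*,x_t)\big]\le\frac{3\Delta(x_1)}{\mu u^{\min}m}+\frac{\theta^2}{(1-\theta)^2}\frac{\sigma(\tilde w)^2}L.
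\end{equation}
With Option I, we also have
\begin{equation}\label{loop2}
\E[V(w^+)]\le\frac{6\Delta(x_1)}{\mu u^{\min}m}+\frac{12u^{\max}}b\sigma(\tilde w)^2.
\end{equation}
\end{lem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app}.
\end{IEEEproof}

\subsection{The contraction factor of one outer loop}
For $b=1$ and $U_0=I/(16L)$, \cite[Theorem 3]{yu} asserts the factor $(32\kappa+\frac12)/m$ for the first outer loop. The next theorem shows that every one-loop method needs an extra factor of order $\ln\kappa$, and that this factor suffices.

\begin{thm}\label{thm1}
Let $\kappa\ge256$ and $N\ge1$.
\begin{itemize}
\item[(i)] For every one-loop method with budget $N$, there is a problem on a nonnegative orthant with $1$-strongly convex components, satisfying Assumptions \ref{a1}--\ref{a3} with $L_i=\kappa$ and $\mu=1$, such that
\[
\E[\Delta(\hat w)]\ge\frac1{512}\min\Big\{1,\frac{\kappa\ln\kappa}N\Big\}\Delta(w^0)>0.
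\]
\item[(ii)] There is a one-loop method with budget $N$ such that $\E[\Delta(\hat w)]\le C\min\{1,\kappa\ln\kappa/N\}\Delta(w^0)$ under Assumptions \ref{a1}--\ref{a3}, where $C$ is an absolute constant.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(i) Put
\[
K=\tfrac12\ln(\kappa/16),\quad g=\tfrac12\sqrt{\kappa K},\quad A=2e^K,\quad s=1+A(1-e^{-K})/K,\quad n=\max\{2N,\lceil g^2\rceil\}.
\]
The variable $w\ge0$ consists of a scalar $z$ and $2n$ coordinates $x_{j,\pm1}$, and $w^0=0$. For independent uniform signs $\xi_j$, let
\[
f_j(w)=\frac12\|w\|^2-sz+\frac1K\psi_K(g\,x_{j,\xi_j},Az).
\]
By Lemma \ref{lem3}(iii), $f_j$ is smooth on $X$ with constant $1+(g^2+A^2)/K\le1+\kappa/2\le\kappa$. By Lemma \ref{lem3}(ii),
\[
F(w)\ge\frac12\|w\|^2-z-1-\frac gn\sum_{j=1}^nx_{j,\xi_j}.
\]
The right-hand side is minimized at $z=1$, $x_{j,\xi_j}=g/n$, $x_{j,-\xi_j}=0$. Equality holds there because $g^2/n\le1$. Hence this point is $w_*$, and $\Delta(w^0)=\frac32+\frac{g^2}{2n}\le2$.

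By Lemma \ref{lem3}(i), the values and gradients at $w^0$ do not depend on the signs. At least $n/2$ components are never selected. Given everything the method has seen, the sign of such a component is still uniform, so its pair of coordinates in $w_*$ has total variance $g^2/(2n^2)$. Therefore
\[
\E[\Delta(\hat w)]\ge\frac12\E\|\hat w-w_*\|^2\ge\frac{g^2}{8n}\ge\frac1{32}\min\Big\{1,\frac{g^2}N\Big\}\Delta(w^0).
\]
Since $g^2\ge\kappa\ln\kappa/16$, the claim holds on average over the signs, and thus for some choice of them.

(ii) We use doubling restarts in the manner of \cite{hk}, keeping the snapshot $\tilde w=w^0$ fixed. Let $b=1$, $\eta_k=2^{-k}/(3L)$ and $m_k=\lceil24/(\mu\eta_k)\rceil$, and let $w^k=\mathrm{Loop}(w^{k-1},w^0,\eta_kI,m_k)$ with Option I. By \eqref{loop2} and Lemma \ref{lem2},
\[
\E[\Delta(w^k)]\le\tfrac14\E[\Delta(w^{k-1})]+4\Lambda2^{-k}\Delta(w^0).
\]
Induction gives $\E[\Delta(w^k)]\le8\Lambda2^{-k}\Delta(w^0)$. The first $k$ calls select at most $146\kappa2^k$ components. Take the largest $k\ge0$ with $146\kappa2^k\le N$ and return $w^k$. If there is no such $k$, or if $8\Lambda2^{-k}>1$, return $w^0$.
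\end{IEEEproof}

For globally smooth components, \eqref{global} lets us replace $\Lambda$ by $2$, and the same method has the factor $O(\min\{1,\kappa/N\})$.

\subsection{The total number of component gradients}
A second full gradient, taken at a well chosen point, solves the example of Theorem \ref{thm1}. To defeat all oracle methods, we chain several such examples.

Each level hides a sign vector, about which half of the components give little information. The next level stays invisible until a query correlates with this vector. A level with parameter $K$ adds only a constant to the initial gap and produces a slope proportional to $\sqrt K$, but it must be driven by a slope exponential in $K$. The parameters thus form a tower, whose height can be of order $\log^*n$. Hiding later terms of a chain behind thresholds is a standard device, see \cite{ws}.

\begin{thm}\label{thm2}
Let $n$ be sufficiently large. For every oracle method that makes at most $\frac17n\log^*n$ calls, there is a problem on a box of dimension at most $n$ with $n$ components that are $1$-strongly convex, satisfying Assumptions \ref{a1}--\ref{a3} with $L_i=n$ and $\mu=1$, such that
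\[
\E[\Delta(\hat w)]\ge(1-o(1))\Delta(w^0)>0.
\]
The term $o(1)$ depends only on $n$ and tends to $0$ as $n\to\infty$.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: the parameters.} Let $M=\lfloor\frac13\log^*n\rfloor$ and $A_{M+1}=s_M=M^2$. For $l=M,\ldots,1$, let $B_l$ be the least odd integer that is at least $A_{l+1}^4$, and put
\begin{gather*}
d_l=\lfloor n/B_l\rfloor,\qquad K_l=16s_l^2n/d_l,\qquad g_l=\tfrac12\sqrt{nK_l},\\
A_l=e^{K_l}\big(1+g_l/\sqrt{d_l}\big),\qquad s_{l-1}=1+A_l(1-e^{-K_l})/K_l.
\end{gather*}
Write $a=A_{l+1}$, and suppose that $1\le s_l\le a$ and $M^2\le a\le\ln n$. Then $a^4\le n/d_l\le4a^4$, $16a^4\le K_l\le64a^6$ and $g_l/\sqrt{d_l}\le8a^5$. For large $n$ it follows that
\[
a\le A_l\le9a^5e^{64a^6}\le e^{e^a},\qquad1\le s_{l-1}\le A_l.
\]
Each level thus raises $\log^*$ by at most $2$. Hence $\log^*A_l\le2M+\log^*(M^2)\le\log^*n-2$, which gives $A_l\le\ln n$. By induction, all these bounds hold at every level.

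\emph{Step 2: the problem.} The variable is $w=(z_0,x_1,\ldots,x_M)$, where $x_l$ has $2d_l$ coordinates labeled $(i,\pm1)$ for $1\le i\le d_l$. Let
\[
X=[0,1]\times\prod_{l=1}^M\big[0,d_l^{-1/2}\big]^{2d_l},\qquad w^0=0.
\]
The dimension is at most $1+2n/M^7\le n$.

Independently for each level $l$, draw independent uniform signs $\xi_{l,1},\ldots,\xi_{l,d_l}$. Form a multiset of $n$ labels containing, for each $i$, exactly $(B_l+1)/2$ copies of $(i,\xi_{l,i})$ and $(B_l-1)/2$ copies of $(i,-\xi_{l,i})$. The remaining $n-B_ld_l$ labels are blank. Let $\pi_l(1),\ldots,\pi_l(n)$ be a uniformly random ordering of this multiset. We write $x_l[\pi]$ for the coordinate with label $\pi$, and set it to $0$ for a blank label. Define
\[
z_l(w)=\frac1{\sqrt{d_l}}\sum_{i=1}^{d_l}\xi_{l,i}\big(x_l[i,1]-x_l[i,-1]\big)
\]
and
\begin{equation}\label{chain}
f_j(w)=\frac12\|w\|^2-s_0z_0+\sum_{l=1}^M\Big(\frac1{K_l}\psi_{K_l}\big(g_lx_l[\pi_l(j)],A_lz_{l-1}\big)+\frac{g_lB_l}{2n}\mathbf1^Tx_l\Big).
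\end{equation}
Each $f_j$ is $1$-strongly convex. Since $\|\nabla z_l\|^2\le2$ and $K_l\ge16$, Lemma \ref{lem3}(iii) bounds its second derivative on $X$ in the direction $h=(h_0,\ldots,h_M)$ by
\[
\|h\|^2+\sum_{l=1}^M\frac2{K_l}\big(g_l^2\|h_l\|^2+2A_l^2\|h_{l-1}\|^2\big)\le\Big(1+\frac n2+\frac{\ln^2n}4\Big)\|h\|^2\le n\|h\|^2.
\]

\emph{Step 3: the optimality gap.} The label counts and the identity $g_l\sqrt{d_l}=2ns_l$ give
\[
\frac{g_l}n\sum_{j=1}^nx_l[\pi_l(j)]=\frac{g_lB_l}{2n}\mathbf1^Tx_l+s_lz_l.
\]
By Lemma \ref{lem3}(ii), the average over $j$ of the $l$-th summand in \eqref{chain} is therefore at least $(s_{l-1}-1)z_{l-1}-1-s_lz_l$. Summing over $l$, we get
\begin{equation}\label{minor}
F(w)\ge\frac12\|w\|^2-M-\sum_{l=0}^{M-1}z_l-M^2z_M,\qquad w\in X.
\end{equation}
The right-hand side is separable. It is minimized over $X$ at the point with $z_0=1$, $x_l[i,\xi_{l,i}]=d_l^{-1/2}$ and $x_l[i,-\xi_{l,i}]=0$. At this point $z_l=\|x_l\|=1$, and the choice of $A_l$ gives equality in every use of Lemma \ref{lem3}(ii). Hence this point is $w_*$. Since $F(0)=0$, comparing the blocks of \eqref{minor} with their minimal values yields
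\begin{equation}\label{gaps}
\Delta(w^0)=M^2+\frac{3M-1}2,\qquad\Delta(w)\ge M^2\big(1-z_M(w)\big)-\frac12.
\end{equation}

\emph{Step 4: a truncated oracle.} By conditioning on its random seed, we may assume that the method is deterministic. Let $N=\lfloor n/2\rfloor$. For large $n$ we have $MN\ge\frac17n\log^*n$, so the calls can be split into $M$ consecutive rounds of at most $N$ calls.

Consider the run in which the calls of round $l$ are answered after deleting from \eqref{chain} the $\psi$-terms of all levels $k>l$. For this run, let $\mathcal E_l$ be the event that $z_l\le1/A_{l+1}$ at every point queried in rounds $1,\ldots,l$, and also at $\hat w$ if $l=M$.

Suppose that all $\mathcal E_l$ occur. By Lemma \ref{lem3}(i), each deleted term has zero value and gradient at the query where it was deleted. The truncated run then coincides with the true run, and \eqref{gaps} gives $\Delta(\hat w)\ge M^2-\frac32$. It remains to show that all $\mathcal E_l$ occur with probability $1-o(1)$.

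\emph{Step 5: half of the labels reveal little.} Fix $l$ and condition on the signs and labels of all other levels. We drop the index $l$ from $\xi$, $\pi$, $B$ and $d$, and put $a=A_{l+1}$. In the truncated run, rounds $1,\ldots,l$ depend on $(\xi,\pi)$ only through the labels $\pi(j)$ of the components called in round $l$. Reveal further labels, if necessary, so that exactly $N$ are known. All the points involved in $\mathcal E_l$ are functions of this sequence of labels. Given $\xi$, the sequence is a uniform sample without replacement, however the indices were chosen.

Let $k_i^+$ and $k_i^-$ count the revealed labels $(i,1)$ and $(i,-1)$, and let $k_i=k_i^++k_i^-$. Write $c=(B+1)/2$, and let $(c)_k$ denote the falling factorial. As a function of $\xi$, the likelihood of the sequence is proportional to a product over $i$. The $i$-th factor is $(c)_{k_i^+}(c-1)_{k_i^-}$ if $\xi_i=1$, and $(c-1)_{k_i^+}(c)_{k_i^-}$ otherwise. These two numbers are in the ratio $(c-k_i^-):(c-k_i^+)$. Hence the signs are conditionally independent, with means
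\[
\bar\xi_i=\frac{k_i^+-k_i^-}{B+1-k_i}.
\]
We have $\E[\bar\xi_i^2]=\E[\bar\xi_i\xi_i]$ and $\E[\xi_i(k_i^+-k_i^-)\mid k_i]=k_i/B\le1$. The number $B-k_i$ is hypergeometric with sample size $n'=n-N\ge n/2$. By Vandermonde's identity,
\[
\E[\bar\xi_i^2]\le\E\Big[\frac1{B+1-k_i}\Big]=\sum_{r\ge0}\frac{\binom{B+1}{r+1}\binom{n-B}{n'-r}}{(B+1)\binom n{n'}}\le\frac{n+1}{(B+1)(n'+1)}\le\frac2B.
\]
Let $H=\frac1d\sum_i|\bar\xi_i|$. Then $\E[H^2]\le2/B$, so that $\Pr(H>1/(2a))\le8a^2/B\le8/M^4$.

At a point of $X$ determined by the revealed labels, $z_l$ is an average of $d$ conditionally independent variables with values in $[-1,1]$, and its conditional mean is at most $H$. By Hoeffding's inequality, it exceeds $H+1/(2a)$ with probability at most $e^{-d/(8a^2)}$. Using $d\ge n/(4a^4)$ and $a\le\ln n$, we conclude that
\[
\sum_{l=1}^M\Pr(\mathcal E_l\text{ fails})\le\frac8{M^3}+M(MN+1)\exp\Big(-\frac n{32\ln^6n}\Big)=o(1).
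\]
Together with Step 4 and \eqref{gaps}, this proves the bound on average over the signs and labels, and thus for some choice of them.
\end{IEEEproof}

The next theorem shows that the iterated logarithm is the right order. The method follows a path of regularized problems, as in \cite{ah}. Lemma \ref{lem1} allows the relative regularization weight to drop to roughly the square of its logarithm after each full gradient.

\begin{thm}\label{thm3}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and let $0<\varepsilon\le1/2$. There is an oracle method that achieves $\E[\Delta(\hat w)]\le\varepsilon\Delta(w^0)$ with
\[
O\big(n\log^*\kappa+(n+\kappa)\ln(1/\varepsilon)\big)
\]
calls.
\end{thm}
\begin{IEEEproof}
We use $b=1$ and Option I throughout, and write $\Delta_0=\Delta(w^0)$. Let $K_0=\kappa$ and $K_j=\ln(3+K_{j-1}^2)$, and let $J$ be the first index with $K_J\le100$. For $1\le j\le J$ we have $9<K_j\le\sqrt{K_{j-1}}$, so $\sum_{j=1}^J1/K_j=O(1)$. Since $K_{j+2}\le\ln K_j$ for large $K_j$, we also have $J=O(1+\log^*\kappa)$.

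For $1\le j\le J$, put $\lambda_j=\mu K_j^2\le L$ and $P_j=P+\frac{\lambda_j}2\|\cdot-w^0\|^2$, and let $y^j$ minimize $P_j$. The quadratic term is counted as part of the regularizer, so $\sigma(\cdot,\cdot)$ is unchanged and $P_j$ satisfies Assumption \ref{a3} with $\lambda_j$. We further set $y^0=w^0$ and $P_{J+1}=P$, and let $y^{J+1}$ be the minimizer of $P$ nearest to $w^0$. For $1\le j\le J+1$, comparison with $w^0$ and $y^{J+1}$ gives
\[
P_*\le P_j(y^j)\le P(w^0),\qquad\|y^j-w^0\|^2\le\|y^{J+1}-w^0\|^2\le2\Delta_0/\mu.
\]

We claim that
\begin{equation}\label{path}
\sigma(y^j,y^{j+1})^2\le2LK_{j+1}\Delta_0,\qquad0\le j\le J.
\end{equation}
The weights decrease, so $P_{j+1}(y^j)\le P(w^0)$. Applying \eqref{DP} to $P_{j+1}$ gives $D_F(y^j,y^{j+1})\le\Delta_0$. For $j\ge1$, applying \eqref{DP} to $P_j$ gives
\[
D_F(y^{j+1},y^j)\le P_j(y^{j+1})-P_*\le(1+K_j^2)\Delta_0.
\]
Hence $S_F(y^j,y^{j+1})\le(2+K_j^2)\Delta_0$. This also holds for $j=0$, because $S_F(y^0,y^1)\le L\|y^1-w^0\|^2\le2\kappa\Delta_0$. Now \eqref{path} follows from \eqref{sig} with $\tau=1/(2+K_j^2)$.

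For $j=1,\ldots,J$, the method applies Algorithm \ref{alg} to $P_j$ and computes
\[
w^j=\mathrm{Loop}(w^0,w^{j-1},\eta_jI,m_j),\qquad\eta_j=\frac1{48LK_j},\qquad m_j=\lceil\kappa/K_j\rceil.
\]
Let $\nu_j=\E[P_j(w^j)-P_j(y^j)+\sigma(w^j,y^j)^2/L]$ and $\nu_0=0$. By the triangle inequality and \eqref{path},
\[
\E[\sigma(w^{j-1},y^j)^2]\le2L\nu_{j-1}+4LK_j\Delta_0,\qquad1\le j\le J+1.
\]
The gap of $w^0$ for $P_j$ is at most $\Delta_0$, and $\lambda_j\eta_jm_j\ge1/48$. Thus \eqref{loop2} yields $\nu_j\le289\Delta_0+\nu_{j-1}/2$, and so $\nu_J\le578\Delta_0$. Since $\E[\Delta(w^J)]\le\nu_J+\Delta_0$ and $K_{J+1}\le10$, we obtain $\E[V(w^J)]=O(\Delta_0)$ for the original problem. This phase uses $O(nJ+\kappa)$ calls.

Afterwards the method repeats $w\leftarrow\mathrm{Loop}(w,w,I/(24L),\lceil288\kappa\rceil)$ on $P$. By \eqref{loop2}, each repetition halves $\E[V(w)]$ at a cost of $O(n+\kappa)$ calls. As $\Delta\le V$, it suffices to make $O(\ln(1/\varepsilon))$ repetitions.
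\end{IEEEproof}

\subsection{The stepsize of Prox-SVRG}
For $\eta=0.1/L$ and $m=100\kappa$, \cite[Theorem 3.1]{xz} asserts a factor of about $5/6$. The following theorem shows that, with these parameters, an outer loop can increase the expected gap by an arbitrarily large factor.

\begin{thm}\label{thm4}
Fix $b$. Consider Algorithm \ref{alg} with $x_1=\tilde w\notin\mathcal W_*$, $U=\eta I$, $0<\eta\le1/(3L)$ and either option, and let $\rho=\E[\Delta(w^+)]/\Delta(\tilde w)$.
\begin{itemize}
\item[(i)] Under Assumptions \ref{a1}--\ref{a3}, we have $\rho\le3/(\mu\eta m)+\Lambda\theta^2/(1-\theta)^2$.
\item[(ii)] For every sufficiently large $\kappa$, there are a problem on a half-plane with $\mu$-strongly convex components, satisfying Assumptions \ref{a1}--\ref{a3}, and a point $\tilde w$ such that, with uniform sampling,
\[
\rho\ge(1-o(1))\frac{\eta L\ln\kappa}{4b}\qquad\text{whenever }m\ge\frac1{\mu\eta}.
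\]
Here $o(1)\to0$ as $\kappa\to\infty$, uniformly in $\eta$ and $m$.
\end{itemize}
In particular, let $\gamma>0$ be fixed, $\eta=\gamma b/(L\ln\kappa)$, $\kappa\to\infty$ and $\mu\eta m\to\infty$. Then the worst-case value of $\rho$ tends to $\gamma/4$.
\end{thm}
\begin{IEEEproof}
Part (i) follows from \eqref{loop1}, Lemma \ref{lem2} and the convexity of $P$. The last statement follows from (i) and (ii), since there $\theta^2=(1+o(1))\gamma/(2\ln\kappa)$.

To prove (ii), let $K$ be large and put
\[
n=\lceil K^4\rceil,\qquad\lambda=K^{-2},\qquad\mu=K^{-6}e^{-2K}.
\]
Take $w=(p,z)$, $X=\{p\ge0\}$, $\tilde w=0$ and $w_*=(0,Ke^K)$. Recall that $\Psi(w)=\psi_K(p,z/K)$, and let $\ell(w)=z(1-e^{-K})/K-(1+p)K$. By Lemma \ref{lem3}(ii), $\Psi\ge\ell$ with equality at $w_*$. Define
\[
f_2=\cdots=f_n=-\frac{\ell(w)}n+\lambda p+\frac\mu2\|w-w_*\|^2,\qquad f_1=f_2+\Psi.
\]
Then $w_*$ is the minimizer, $\Delta(w)\ge\lambda p$, and $\Delta(\tilde w)=K/n+K^{-4}/2=(1+o(1))K/n$. We take $L=1+K^{-2}+\mu$. Thus $\kappa$ is continuous in $K$, it takes all large values, and $\ln\kappa=(2+o(1))K$.

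Let $p_t$ be the first coordinate of $x_t$, and let $T_t\in[0,K]$ be the maximizer in the definition of $\Psi(x_t)$. Direct evaluation gives
\[
nD_F(w_*,x_t)\ge D_\Psi(w_*,x_t)=e^{K-T_t}-1-(K-T_t).
\]
By \eqref{loop1} and Lemma \ref{lem2}, the average over $t$ of the expected left-hand side is at most $n(3+\Lambda)\Delta(\tilde w)=O(K^2)$. Jensen's inequality gives
\begin{equation}\label{Tt}
\frac1m\sum_{t=1}^m\E[K-T_t]=O(\ln K).
\end{equation}

Let $N_t$ be the number of occurrences of the index $1$ in $I_t$, and put $\lambda'=\lambda+K/n=(1+o(1))\lambda$. Since $\nabla\Psi(\tilde w)=0$, we have
\[
p_1=0,\qquad p_{t+1}=\max\{0,p_t-\eta a_t\},\qquad a_t=\lambda'+\mu p_t-T_tN_t/b.
\]
We treat this reflected walk by the arguments used for waiting times in queues \cite{kingman}.

First, $-a_t\le Z_t:=K(N_t/b-1/n)-\lambda$, so that $p_{t+1}\le\eta\max_{0\le r\le t}(Z_{r+1}+\cdots+Z_t)$. The $Z_t$ are independent, have mean $-\lambda$, and lie in an interval of length $K$. Hoeffding's lemma gives $\E[\exp(8K^{-4}Z_t)]\le1$. The maximal inequality for nonnegative supermartingales then yields $\Pr(p_t\ge\eta r)\le\exp(-8K^{-4}r)$ for $r>0$. Hence $\E[p_t^2]\le\eta^2K^8$ for all $t$.

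Second, $p_t-\eta a_t\ge-\eta\lambda'$, so that
\[
p_{t+1}^2\ge p_t^2-2\eta p_ta_t+\eta^2a_t^2-\eta^2\lambda'^2.
\]
Given $x_t$, the mean of $a_t$ is at most $\lambda'+\mu p_t$, and its variance is $T_t^2(n-1)/(bn^2)$. We take expectations, sum over $t$, and use $T_t^2\ge K^2-2K(K-T_t)$ together with \eqref{Tt}. This gives
\[
\frac{2\lambda'}{\eta m}\sum_{t=1}^m\E[p_t]\ge(1-o(1))\frac{K^2}{bn}-\lambda'^2-\Big(2\mu\eta+\frac1m\Big)K^8=(1-o(1))\frac{K^2}{bn},
\]
where the last step uses $\lambda'^2=O(K^{-4})$ and $1/m\le\mu\eta\le e^{-2K}$. Since $p_1=0$ and $\Delta(w)\ge\lambda p$, both options satisfy $\E[\Delta(w^+)]\ge(1-o(1))\eta K^2/(2bn)$. Dividing by $\Delta(\tilde w)$, we get $\rho\ge(1-o(1))\eta K/(2b)$, which is (ii).
\end{IEEEproof}

With Option I, this loss is paid only once. Repeat Algorithm \ref{alg} with $x_1=\tilde w=\tilde w^k$ and output $\tilde w^{k+1}$. Each metric may depend on the earlier loops, provided that it obeys the bounds of Lemma \ref{lem4}. Then \eqref{loop2} and Lemma \ref{lem2} give
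\[
\E[\Delta(\tilde w^k)]\le(1+\Lambda)\max\Big\{\frac6{\mu u^{\min}m},\frac{12u^{\max}L}b\Big\}^k\Delta(\tilde w^0).
\]
By Theorem \ref{thm4}(ii), the order $\ln\kappa$ of the prefactor cannot be reduced.

\section{Conclusion}\label{sec4}
We have shown that finite sums whose components are smooth only on the feasible set are strictly harder to minimize than globally smooth ones. The best contraction factor of one outer loop grows by a factor of order $\ln\kappa$ when $N\ge\kappa\ln\kappa$, and the stepsize for which each long outer loop of Prox-SVRG contracts the gap shrinks by the same order. For $\kappa=n$ and feasible queries, the cost of halving the gap grows from $O(n)$ to $\Theta(n\log^*n)$.

These effects are asymptotic, and our examples exhibit them only for very large $\kappa$ and $n$. They identify which hypothesis a convergence theorem needs: a guarantee of the usual form requires more than smoothness on the feasible set. We have matched the total complexity only for $\kappa=n$ and a constant reduction of the gap. Its exact form for all $n$, $\kappa$ and $\varepsilon$ is left open.

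\appendices
\section{Proof of Lemma \ref{lem4}}\label{app}
Let $\delta_t=\nabla F(x_t)-v_t$ and $h_t=x_{t+1}-x_t$. The subproblem defining $x_{t+1}$ is $1$-strongly convex in the norm $\|\cdot\|_{U^{-1}}$, so
\[
R(x_{t+1})\le R(w_*)+v_t^T(w_*-x_{t+1})+\frac12\big(\|x_t-w_*\|_{U^{-1}}^2-\|x_{t+1}-w_*\|_{U^{-1}}^2-\|h_t\|_{U^{-1}}^2\big).
\]
The segment from $x_t$ to $x_{t+1}$ lies in $X$, so the descent lemma gives
\[
F(x_{t+1})\le F(w_*)-D_F(w_*,x_t)+\nabla F(x_t)^T(x_{t+1}-w_*)+\frac L2\|h_t\|^2.
\]
We add these inequalities. The term $\delta_t^T(x_t-w_*)$ has mean zero, and
\[
\delta_t^Th_t-\frac12\Big(\frac1{u^{\max}}-L\Big)\|h_t\|^2\le\frac{b\theta^2}L\|\delta_t\|^2.
\]
Let $\Sigma_m$ denote the sum in \eqref{loop1}. It is finite, since the loop has finitely many outcomes. Summing over $t$ and using Assumption \ref{a3}, we obtain
\begin{equation}\label{Sm}
\Sigma_m\le\frac{\Delta(x_1)}{\mu u^{\min}}+\frac{b\theta^2}L\sum_{t=1}^m\E\|\delta_t\|^2.
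\end{equation}
The indices in $I_t$ are independent, so
\[
b\,\E\|\delta_t\|^2\le\E[\sigma(x_t,\tilde w)^2]\le\frac{\sigma(\tilde w)^2}{1-\theta}+\frac{\E[\sigma(x_t)^2]}\theta.
\]
By the second inequality in \eqref{sig} and by \eqref{DP},
\begin{equation}\label{coco}
\sigma(x_t)^2\le L\big(\Delta(x_t)+D_F(w_*,x_t)\big).
\end{equation}
Hence $\sum_{t=1}^m\E[\sigma(x_t)^2]\le L(\Delta(x_1)+\Sigma_m)$. Substitution into \eqref{Sm} yields
\[
(1-\theta)\Sigma_m\le\Big(\frac1{\mu u^{\min}}+\theta\Big)\Delta(x_1)+\frac{m\theta^2}{1-\theta}\frac{\sigma(\tilde w)^2}L.
\]
Since $\theta\le1/2$ and $\mu u^{\min}\le1/3$, this proves \eqref{loop1}.

For \eqref{loop2}, continue the loop for one more step in the analysis. By \eqref{coco}, we have $\sum_{t=2}^{m+1}\E[V(x_t)]\le2\Sigma_{m+1}$. The result follows from \eqref{loop1} for $m+1$ steps, together with $m+1\le2m$ and $\theta^2/(1-\theta)^2\le3u^{\max}L/b$.

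\end{document}
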